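\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Ratio Approximation with SignReLU Networks\\ via a Single Sampling Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by conditional generative modeling, Sun, Shen, Feng, Li, Zhao and Feng approximate a ratio $\frac{f_1}{f_2}$ of kernel integrals by SignReLU networks of depth $7$ and width $O(n)$ at the rate $n^{-\frac12-\frac3{2d}}$. Their argument rests on the sharp approximation theory of shallow networks and on an exact division gate. We give a short proof that needs neither. It uses Taylor's formula, one identity for the ReLU function, and Hoeffding's inequality. The estimate is uniform, holds for every value of the activation parameter, keeps the parameter norm independent of $n$, and improves the rate to $n^{-\frac12-\frac2d}\sqrt{\log n}$. For the application to diffusion models, we show that their Kullback--Leibler (KL) bound needs an additive term depending on the noise schedule, and we prove it with that term included.
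\end{abstract}

\section{Introduction}
Conditional densities and posterior means are quotients of two integrals. The optimal denoiser of a denoising diffusion probabilistic model (DDPM) \cite{ho} is an example. Sun et al.\ \cite{sun} therefore base their study of these models on an approximation theorem for ratios of kernel integrals, \cite[Theorem 1]{sun}. The purpose of this paper is to prove that theorem in an elementary way.

We use the network class of \cite{sun}. For affine maps $\CA_\ell(x)=A_\ell x+b_\ell$ and an activation $\sigma$ acting on each coordinate, $\NN(\CW,\CL,\CM)$ consists of the functions $\CA_\CL\circ\sigma\circ\cdots\circ\sigma\circ\CA_0$ that have at most $\CW$ neurons in each hidden layer and satisfy
\begin{equation}\label{eq:norm}
\|(A_\CL,b_\CL)\|_\infty\prod_{\ell=0}^{\CL-1}\max\{\|(A_\ell,b_\ell)\|_\infty,1\}\le\CM .
\end{equation}
The \emph{layer norm} $\|(A,b)\|_\infty$ is the largest $\ell^1$ norm of a row, as in \cite{jiao}. It dominates the largest entry, so Theorem~\ref{thm:main} below also holds for the entrywise norm.

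\paragraph{Related work and background}
The proof in \cite{sun} approximates $f_1$ and $f_2$ by shallow networks, using a theorem of Siegel and Xu \cite{siegelxu}, and passes the results to the depth-$6$ division gate of Li, Feng and Zhou \cite{li}. The result quoted from \cite{siegelxu} concerns ReLU networks and gives the exponent $\frac12+\frac3{2d}$ in $L^2$. The division step and the conclusion are pointwise, so they call for its uniform version. That version is due to Matou\v{s}ek \cite{matousek} and Bach \cite{bach} for $d\ge4$, and to Siegel \cite{siegel} in general, and it is proved by geometric discrepancy theory. The more elementary stratified sampling of Klusowski and Barron \cite{kb} gives $n^{-\frac12-\frac1d}\sqrt{\log n}$, which is not enough. Depth has recently been used to improve on shallow networks for other classes, including spectral Barron functions \cite{ma} and, with two hidden layers and a fixed norm budget, H\"older functions \cite{depth}.

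\paragraph{Our approach and scope}
The theorem allows seven layers, so there is no need to solve the sharp problem for one. We write each ReLU neuron as a combination of neurons from a fixed grid, plus a small remainder supported in a thin slab. Remainders in disjoint parallel slabs fit into one neuron of the second layer. Independent sampling of these second-layer neurons beats the required rate by a power of $n$, so a union bound suffices for uniform convergence. The same construction, applied to $\log$ and $\exp$, performs the division.

Several ingredients are borrowed. The Taylor representation appears in \cite{kb,sun}. Keeping a coarse approximation exactly and sampling only the remainder is in the spirit of \cite{makovoz,siegelxu}. Placing bumps with disjoint supports in one neuron is a device used for univariate splines by Daubechies, DeVore, Foucart, Hanin and Petrova \cite[Lemma 3.3]{ddfhp}. Passing from ReLU to SignReLU is known \cite[Theorem 1]{li}, and the rescaling we use for it is standard \cite{zhang}. We check that it respects \eqref{eq:norm} by absorbing the biases as in \cite{jiao}. What we add is Lemma~\ref{lem:split}, which makes the disjoint-support device available in every direction with bounded coefficients, and its combination with sampling.

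\paragraph{Our contributions}
\begin{itemize}
\item Ratio approximation. We prove \cite[Theorem 1]{sun} in full, with a better rate and without quoting any result on neural networks. The entire proof is Appendix~\ref{app:main}.
\item Application to diffusion models. The KL bound of \cite[Theorem 4]{sun} fails as stated for a fixed noise schedule. We prove a corrected version with the same network size, sample size and rate in $n$. This part is not used in the proof of Theorem~\ref{thm:main}.
\end{itemize}

\section{Analysis on $\frac{f_1}{f_2}$-type functions}
Let $Q=[-1,1]^d$ and $\Omega\subset Q$. The class $\mathcal S$ of \cite{sun} consists of the functions
\begin{equation}\label{eq:S}
f(x)=\int_\Omega\sum_{j=1}^J\phi_j(x^TA_jy)\,g(y)\,dy,
\qquad g\in L^1(\Omega),\quad \|\phi_j''\|_\infty<\infty,
\end{equation}
where the $A_j$ are fixed matrices. The SignReLU activation with parameter $\alpha\in\R$ is
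\[
\sigma(z)=z\quad(z>0),\qquad \sigma(z)=\frac{\alpha z}{1+|z|}\quad(z\le0).
\]
We write $z_+=\max\{z,0\}$ for the ReLU function, $C(d)$ for constants depending only on $d$, and
\[
\varepsilon_n=n^{-\frac12-\frac2d}\sqrt{\log n}.
\]

\begin{theorem}\label{thm:main}
Let $f_1,f_2\in\mathcal S$ with $f_2\ge c>0$ on $Q$. There is a constant $\CM>0$ such that, for every $\alpha\in\R$ and every integer $n\ge2$, some SignReLU network $\phi\in\NN(\CW,7,\CM)$ with $\CW\le C(d)n$ satisfies
\[
\sup_Q\Bigl|\frac{f_1}{f_2}-\phi\Bigr|\precsim\varepsilon_n\precsim\CM^{-1}n^{-\frac12-\frac3{2d}}.
\]
Both $\CM$ and the implied constants depend only on $f_1$, $f_2$ and $d$.
\end{theorem}

Since $\varepsilon_n=o(n^{-\frac12-\frac3{2d}})$, for large $n$ the error is at most $\CM^{-1}n^{-\frac12-\frac3{2d}}$ with no implied constant at all.

Only one feature of $\mathcal S$ matters. For $K\ge1$, call $f:Q\to\R$ a \emph{$K$-ridge average} if
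\[
f(x)=\E_y\,\psi_y(w_y\cdot x),\qquad \|w_y\|_\infty=1,\qquad
|\psi_y|,|\psi_y'|,|\psi_y''|\le K\ \text{ on }[-d,d],
\]
where $w_y$ and $\psi_y$ depend measurably on a random index $y$. Every $f\in\mathcal S$ has this form for some $K$. Indeed, if $g\ne0$, draw the index $(j,y)$ with density $|g(y)|/(J\|g\|_1)$, write $A_jy=\rho w$ with $\rho\ge0$ and $\|w\|_\infty=1$, and take $\psi(s)=J\|g\|_1\operatorname{sgn}(g(y))\,\phi_j(\rho s)$. The numbers $\rho$ are bounded because $\Omega$ is.

Theorem~\ref{thm:main} follows from a proposition on ReLU networks and a lemma that changes the activation.

\begin{prop}\label{prop:ridge}
Let $f$ be a $K$-ridge average and $n\ge2$. There is a ReLU network $\tilde f$ with two hidden layers, width at most $C(d)n$ and layer norms at most $C(d)K$, such that $\sup_Q|f-\tilde f|\le C(d)K\varepsilon_n$.
\end{prop}

\begin{lemma}[From ReLU to SignReLU]\label{lem:sign}
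A ReLU network with $\CL$ hidden layers, width $\CW$ and layer norms at most $B$, where $B\ge1$, is a uniform limit on $\R^d$ of SignReLU networks in $\NN(\CW+1,\CL,B^{\CL+1})$.
\end{lemma}

\noindent{\bf Sketch proof of Theorem~\ref{thm:main}:}
For a large constant $D$,
\[
\frac{f_1}{f_2}=\exp\bigl(\log(f_1+Df_2)-\log f_2\bigr)-D .
\]
Proposition~\ref{prop:ridge} applies to $f_1$ and $f_2$ and, in dimension one, to $\log$ and $\exp$. Composing the networks takes six hidden layers, and Lemma~\ref{lem:sign} converts the result. Complete proofs of all three statements are in Appendix~\ref{app:main}.

\medskip\noindent{\bf Remarks.}
As in \cite{sun}, the theorem restricts depth, width and the product \eqref{eq:norm}. Our network may have more than $O(n)$ nonzero weights, and its first layer has large weights balanced by small ones in the last. We do not reprove the shallow estimate \cite[Proposition 1]{sun}, since the proof does not need it.

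\section{Error analysis of the diffusion model}
We now apply the construction to the reverse process of a DDPM.

\subsection{Problem formulation}
Let $q_0$ be a bounded density supported in $Q$. Fix a schedule $\beta_t\in(0,1)$, $\sigma_{p,t}>0$ for $1\le t\le T$, and put $\alpha_t=\prod_{s\le t}(1-\beta_s)$, $\alpha_0=1$.

\paragraph{The forward process.}
Draw $Z_0\sim q_0$ and set $Z_t=\sqrt{1-\beta_t}\,Z_{t-1}+\sqrt{\beta_t}\,W_t$, with independent standard Gaussian vectors $W_t$. The risk
\[
\mathcal R_t(\phi)=\E|Z_{t-1}-\phi(Z_t)|^2
\]
is minimized by the Bayes predictor $f_{\rho,t}(z)=\E[Z_{t-1}\mid Z_t=z]$.

\paragraph{The backward process.}
Given decoders $\phi_1,\dots,\phi_T$, start from $z_T\sim\mathcal N(0,I_d)$ and draw $z_{t-1}\sim\mathcal N(\phi_t(z_t),\sigma_{p,t}^2I_d)$. We use the least-squares form of the training rule in \cite{sun}: $\hat\phi_t$ minimizes over $\NN(\CW,7,\CM)$ the empirical version of $\mathcal R_t$, computed from $m$ independent forward trajectories. As the minimum need not be attained, we allow a tolerance $n^{-1-3/d}$. Let $\hat p_0$ be the law of $z_0$ under these decoders. Following \cite[Theorem 4]{sun}, we take
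\begin{equation}\label{eq:sizes}
\CW=C(d)n,\qquad \CM=n^{1+\frac3d}\log n,\qquad m\ge T^6n^{8+\frac{18}d}(\log n)^6,
\end{equation}
with $C(d)$ a sufficiently large integer and $n\ge3$.

\subsection{Approximation error}
The Bayes predictor is built from ratios of ridge averages. The extra power of $n$ in Theorem~\ref{thm:main} pays for their small denominators in the tails.

\begin{prop}\label{prop:approx}
Under \eqref{eq:sizes}, for $n\ge n_0(d,\beta_1)$ and each $t$, some $\phi_t^*\in\NN(\CW,7,\CM)$ satisfies $\mathcal R_t(\phi_t^*)-\mathcal R_t(f_{\rho,t})\le n^{-1-3/d}$.
\end{prop}
The proof is in Appendix~\ref{app:approx}.

\subsection{Estimation error}
A standard covering argument, given in Appendix~\ref{app:est}, compares $\hat\phi_t$ with $\phi_t^*$. For $0<\delta<\frac12$, put
\[
\Delta_n=n^{-1-\frac3d}+\sqrt{\log(1/\delta)}\;n^{-2-\frac3d}.
\]
\begin{prop}\label{prop:est}
In the setting of Proposition~\ref{prop:approx}, with probability at least $1-2\delta$, we have $\mathcal R_t(\hat\phi_t)-\mathcal R_t(\phi_t^*)\le C(d,\alpha)\Delta_n$ for all $t$.
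\end{prop}

\subsection{Excess KL risk}
Theorem 4 of \cite{sun} asserts that $D_{KL}(q_0\|\hat p_0)\precsim T\Delta_n$. For a fixed schedule this cannot hold as $n\to\infty$. Whatever the decoders are, $\hat p_0$ is a mixture of Gaussians with covariance $\sigma_{p,1}^2I_d$, and the centered one gives $Q$ the largest mass. With $G\sim\mathcal N(0,1)$, Jensen's inequality therefore gives
\[
D_{KL}(q_0\|\hat p_0)\ge-\log\hat p_0(Q)\ge-d\log\mathbb P(\sigma_{p,1}|G|\le1)>0,
\]
whereas $T\Delta_n\to0$. The discrepancy arises because the additive constant in \cite[Theorem 2]{sun} is dropped in the proof of Theorem 4 there.

To restore it, let $\mathcal E$ be the KL divergence of the law of the forward path from the law of the backward path with the exact decoders $f_{\rho,t}$. This number is finite and depends only on $q_0$ and the schedule.

\begin{theorem}\label{thm:kl}
Under \eqref{eq:sizes}, for $n\ge n_0(d,\beta_1)$ and with probability at least $1-2\delta$,
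\[
D_{KL}(q_0\|\hat p_0)\le\mathcal E+\frac{C(d,\alpha)}{\min_t\sigma_{p,t}^2}\;T\Bigl(n^{-1-\frac3d}+\sqrt{\log(1/\delta)}\;n^{-2-\frac3d}\Bigr).
\]
\end{theorem}
\begin{proof}
We use the variational bound of \cite{ho}. The backward transitions are Gaussian, so the divergence between the path laws for decoders $\phi_t$ equals $\sum_t\mathcal R_t(\phi_t)/(2\sigma_{p,t}^2)$ plus a finite term independent of the decoders. Passing to the marginals at time $0$ cannot increase it. Hence
\[
D_{KL}(q_0\|\hat p_0)\le\mathcal E+\sum_{t=1}^T\frac{\mathcal R_t(\hat\phi_t)-\mathcal R_t(f_{\rho,t})}{2\sigma_{p,t}^2},
\]
and Propositions~\ref{prop:approx} and~\ref{prop:est} finish the proof.
\end{proof}

\section{Conclusion}
The ratio theorem of \cite{sun} requires neither sharp shallow approximation nor exact division. Spending a second hidden layer on the kernel integrals reduces it to one application of Hoeffding's inequality and improves the exponent. The only property of SignReLU used for this is that it stays within a bounded distance of ReLU. We do not claim that the improved exponent is optimal.

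\appendix
\section{Analysis on $\frac{f_1}{f_2}$-type functions}\label{app:main}
\subsection{Proof of Proposition~\ref{prop:ridge}}
Let $h=1/\lceil n^{1/d}\rceil$ and $r=(d+1)h$. A \emph{grid neuron} is a function $(w\cdot x-b)_+$ with
\[
w\in h\Z^d,\quad\|w\|_\infty=1,\qquad b\in h\Z,\quad|b|\le3d+2 .
\]
One coordinate of $w$ equals $\pm1$, so there are at most $C(d)h^{-d}\le C(d)n$ grid neurons. Let $V(B)$ be the set of their linear combinations whose coefficients have $\ell^1$ norm at most $B$. This set is closed under averaging, and its elements are $dB$-Lipschitz for $\|\cdot\|_\infty$.

\begin{lemma}[Splitting a neuron]\label{lem:split}
For $\|w\|_\infty=1$ and $|b|\le d$ there are $p_{w,b}\in V(3)$ and $u_{w,b}\in V(6)$, measurable in $(w,b)$, such that for all $x\in Q$,
\[
(w\cdot x-b)_+=p_{w,b}(x)+u_{w,b}(x)_+,\qquad
|u_{w,b}(x)|\le r\,\mathbf 1_{\{|w\cdot x-b|<3r\}} .
\]
\end{lemma}
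\begin{proof}
The function
\[
\tau(z)=(z-2r)_+-2(z-r)_++2(z+r)_+-(z+2r)_+
\]
equals $z$ on $[-r,r]$ and returns linearly to $0$ at $\pm2r$, beyond which it vanishes. Thus $|\tau|\le r$, $z\tau(z)\ge0$, and
\[
z_+-\tau(z)_+=2(z-r)_+-(z-2r)_+ .
\]
Round each coordinate of $(w,b)$ at random to one of the two adjacent multiples of $h$, preserving its mean. Multiples of $h$, including $\pm1$, stay fixed. Call the result $(w',b')$, put $S=w'\cdot x-b'$, and define
\[
p_{w,b}=\E[S_+-\tau(S)_+],\qquad u_{w,b}=\E\,\tau(S).
\]
For $k=0,\pm1,\pm2$, the function $(S-kr)_+$ is a grid neuron. So $p_{w,b}\in V(3)$ and $u_{w,b}\in V(6)$.

Fix $x\in Q$. The values of $S$ lie in an interval of length $r$ containing $\E S=w\cdot x-b$. If $|\E S|\ge3r$, then $\tau(S)=0$, which gives the bound on $u_{w,b}$. The asserted identity reads
\[
\E[S_+]-(\E S)_+=\E[\tau(S)_+]-(\E\,\tau(S))_+ .
\]
If $S$ does not change sign, neither does $\tau(S)$, and both sides are zero. If $S$ changes sign, then $|S|\le r$ always, so $\tau(S)=S$.
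\end{proof}

\emph{Reduction.} Dividing by $K$, assume $K=1$. Taylor's formula at $-d$ gives, on $Q$,
\[
f(x)=\ell(x)+\E_y\int_{-d}^d\psi_y''(b)\,(w_y\cdot x-b)_+\,db,
\]
where $\ell$ is affine with coefficients bounded by $C(d)$. Splitting $\psi_y''$ into its positive and negative parts, we get $f=\ell+F-\bar F$, where $F$ and $\bar F$ both have the form
\[
F(x)=\E_y\int_{-d}^d a(y,b)\,(w_y\cdot x-b)_+\,db,\qquad0\le a\le1 .
\]

\emph{Many remainders in one neuron.} Let $\theta$ be uniform on $[0,6r]$ and independent of $y$. Define
\[
P=\E_y\int_{-d}^da(y,b)\,p_{w_y,b}\,db,\qquad
U=6r\sum_{\substack{b\in\theta+6r\Z\\|b|\le d}}a(y,b)\,u_{w_y,b}.
\]
Then $P\in V(6d)$. The sum has at most $1+d/(3r)$ terms, so $U\in V(36r+12d)\subset V(84d)$. Its thresholds $b$ are $6r$ apart, so by Lemma~\ref{lem:split} at most one term is nonzero at any $x\in Q$. Hence $|U|\le6r^2$, and the positive part of $U$ can be taken term by term. Averaging over $\theta$ turns $6r\sum_b$ into $\int db$. The identity in Lemma~\ref{lem:split} now gives
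\begin{equation}\label{eq:key}
F=P+\E[U_+],\qquad0\le U_+\le6r^2\qquad\text{on }Q.
\end{equation}

\emph{Sampling.} Hoeffding's inequality \cite{hoeffding} states that the mean of $n$ independent variables in $[0,H]$ differs from its expectation by more than $H\eta$ with probability at most $2e^{-2n\eta^2}$. Take independent copies $U_1,\dots,U_n$ of $U$. Apply the inequality to the $U_i(x)_+$, with $\eta^2=4d\log n/n$, at each point $x$ of $Q\cap n^{-3}\Z^d$. There are at most $n^{5d}$ such points, so the total failure probability is at most $2n^{-3d}<1$. All the functions involved are $C(d)$-Lipschitz. Therefore some realization satisfies
\[
\sup_Q\Bigl|F-P-\frac1n\sum_{i=1}^n(U_i)_+\Bigr|\le6r^2\eta+C(d)n^{-3}\le C(d)\varepsilon_n .
\]

\emph{The network.} Obtain $\bar P$ and $\bar U_i$ from $\bar F$ in the same way, put $v=\ell_+-(-\ell)_++P-\bar P$, and set
\[
\tilde f=v_+-(-v)_++\frac1n\sum_{i=1}^n\bigl[(U_i)_+-(\bar U_i)_+\bigr].
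\]
The first hidden layer consists of the grid neurons and $(\pm\ell)_+$. The second consists of the $2n+2$ displayed neurons. Every row has $\ell^1$ norm at most $C(d)$, and $\sup_Q|f-\tilde f|\le C(d)\varepsilon_n$.\qed

\subsection{Proof of Lemma~\ref{lem:sign}}
Add to each hidden layer a neuron with constant value $1$, created by a bias in the first layer and copied afterwards. Use these neurons to turn $b_1,\dots,b_\CL$ into weights. Now $\CA_1,\dots,\CA_\CL$ are linear, and the layer norms are still at most $B$.

For $\lambda\ge1$, multiply $\CA_0$ by $\lambda$, divide $\CA_\CL$ by $\lambda$, and use the SignReLU activation. The product \eqref{eq:norm} is at most $B^{\CL+1}$. By linearity, this network computes the same function as the unscaled network with activation $\sigma_\lambda(z)=\sigma(\lambda z)/\lambda$. Since $|\sigma_\lambda(z)-z_+|\le|\alpha|/\lambda$ on $\R$, induction over the layers bounds its distance from the ReLU network by $\CL B^\CL|\alpha|/\lambda$ everywhere. Let $\lambda\to\infty$.\qed

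\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Choose $K\ge1$ so that $f_1,f_2$ are $K$-ridge averages and $f_2\ge1/K$. Write $C_K$ for constants of the form $C(d)K^k$ with $k$ absolute. Call a ReLU network of fixed depth \emph{tame} if its width is at most $C(d)n$ and its layer norms are at most $C_K$. A tame network is $C_K$-Lipschitz on the whole space. Tame networks of equal depth may be placed side by side. They may also be composed: the depths add, and merging the two adjacent affine maps gives a layer norm at most $C_K$.

Put $f_3=f_1+2K^2f_2$. On $Q$, both $f_2$ and $f_3$ lie in $I=[1/K,3K^3]$, and $\log(f_3/f_2)$ lies in $I'=[\log K^2,\log(3K^2)]$. After an affine change of variable to $[-1,1]$, the functions $\log|_I$ and $\exp|_{I'}$ are $C_K$-ridge averages in dimension one. Proposition~\ref{prop:ridge} thus gives tame networks $\tilde L$ and $\tilde E$ approximating them within $C_Kn^{-5/2}\sqrt{\log n}\le C_K\varepsilon_n$. It also gives tame networks $\tilde f_1,\tilde f_2$. The network
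\[
\Psi=\tilde E\bigl(\tilde L(\tilde f_1+2K^2\tilde f_2)-\tilde L(\tilde f_2)\bigr)-2K^2
\]
is tame and has six hidden layers.

For $s\in I$ and any $\tilde s\in\R$,
\[
|\tilde L(\tilde s)-\log s|\le|\tilde L(\tilde s)-\tilde L(s)|+|\tilde L(s)-\log s|\le C_K(|\tilde s-s|+\varepsilon_n),
\]
and the same holds for $\tilde E$ and $\exp$ when $s\in I'$. Since $f_1/f_2=\exp(\log f_3-\log f_2)-2K^2$, it follows that
\begin{equation}\label{eq:relu}
\sup_Q|f_1/f_2-\Psi|\le C_K\varepsilon_n .
\end{equation}
Append a seventh layer computing $z=z_+-(-z)_+$, and apply Lemma~\ref{lem:sign} with accuracy $\varepsilon_n$. This proves the first inequality, with $\CM=C_K$ independent of $n$ and $\alpha$. The second follows because $\CM$ is a constant and $\log n\le dn^{1/d}$.\qed

\section{Approximation error}\label{app:approx}
\paragraph{Proof of Proposition~\ref{prop:approx}.}
Gaussian conditioning on $(Z_0,Z_t)$ gives
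\[
f_{\rho,t}(z)=\frac{(1-\alpha_{t-1})\sqrt{1-\beta_t}}{1-\alpha_t}\,z+\frac{\sqrt{\alpha_{t-1}}\,\beta_t}{1-\alpha_t}\,\E[Z_0\mid Z_t=z],
\]
and both coefficients lie in $[0,1]$. Let $R=(\log n)^{2/3}$ and $\gamma=\sqrt{\alpha_t}/(1-\alpha_t)\le1/\beta_1$. Let $\nu$ be the probability measure with density proportional to $q_0(y)e^{-\alpha_t|y|^2/(2-2\alpha_t)}$. By Bayes' rule,
\[
\E[Z_0\mid Z_t=Rx]=\frac{\int y\,e^{\gamma R\,y\cdot x}\,d\nu(y)}{\int e^{\gamma R\,y\cdot x}\,d\nu(y)} .
\]
For $x\in Q$, the denominator and each coordinate of the numerator are $K$-ridge averages with $K=e^{(d+2)R/\beta_1}$, and the denominator is at least $1/K$. Note that $C_K=n^{o(1)}$, uniformly in $t$.

Apply \eqref{eq:relu} to each coordinate and substitute $x=z/R$. Carry the linear term through the layers as $z_+-(-z)_+$, pad to depth $7$, and use Lemma~\ref{lem:sign}. We obtain a SignReLU network $\phi_t^*$ of width at most $C(d)n$ and parameter norm $n^{o(1)}$, which is at most $\CM$ for large $n$. Its error is at most $n^{o(1)}\varepsilon_n$ when $\|z\|_\infty\le R$, and at most $n^{o(1)}(1+|z|)$ everywhere.

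The probability $\mathbb P(\|Z_t\|_\infty>R)\le2de^{-(R-1)^2/2}$ decays faster than any power of $n$. Using the Cauchy--Schwarz inequality on this event, we get
\[
\mathcal R_t(\phi_t^*)-\mathcal R_t(f_{\rho,t})=\E|\phi_t^*(Z_t)-f_{\rho,t}(Z_t)|^2\le n^{-1-\frac4d+o(1)}.
\]
This is at most $n^{-1-3/d}$ for $n\ge n_0(d,\beta_1)$.\qed

\section{Estimation error}\label{app:est}
\paragraph{Proof of Proposition~\ref{prop:est}.}
Here $C$ depends only on $d$ and $\alpha$. Since \eqref{eq:norm} does not bound individual weights, we normalize before covering. For $\phi\in\NN(\CW,7,\CM)$, put $\kappa_\ell=\max\{\|(A_\ell,b_\ell)\|_\infty,1\}$ and $\lambda_\ell=\kappa_0\cdots\kappa_\ell$. Then $\phi/\CM$ is computed by the layers $(A_\ell/\kappa_\ell,b_\ell/\lambda_\ell)$ with activations $\sigma_{\lambda_\ell}$, for $0\le\ell\le6$, followed by $(\lambda_6A_7,b_7)/\CM$. All these layers have norm at most $1$.

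For $z\le0$ and $s=1/\lambda$ we have $\sigma_\lambda(z)=\alpha sz/(s+|z|)$. So $\sigma_\lambda(z)$ is $\max\{1,|\alpha|\}$-Lipschitz in each of $z\in\R$ and $s\in(0,1]$. It follows that $|\phi(z)|\le C\CM(1+|z|)$. After padding with zero neurons, $\phi$ is described by at most $Cn^2$ parameters in $[-1,1]$, namely the normalized weights and biases and the numbers $1/\lambda_\ell$. By induction over the layers, two networks of the class whose parameters differ by at most $\epsilon$ differ at $z$ by at most $Cn\CM\epsilon(1+|z|)$.

Choose one network from each occupied parameter cube of side $1/(Cn\sqrt m)$. This gives a subset $\mathcal G$ of the class with $\log|\mathcal G|\le Cn^2\log m$, such that every $\phi$ is within $\CM m^{-1/2}(1+|z|)$ of some member of $\mathcal G$ for all $z$.

Fix $t$ and put $Y=1+|Z_{t-1}|^2+|Z_t|^2$. Each loss $|Z_{t-1}-\phi(Z_t)|^2$ is at most $C\CM^2Y$, and it changes by at most $C\CM^2m^{-1/2}Y$ when $\phi$ is replaced by its neighbor in $\mathcal G$. The variable $Y$ has subexponential norm at most $C$. Bernstein's inequality \cite[Section 2.8]{vershynin} therefore gives the following: if $|\xi|\le Y$ and $0<\eta\le1$, the mean of $m$ independent copies of $\xi$ is within $C\eta$ of $\E\xi$, except with probability $2e^{-m\eta^2}$. Take
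\[
\eta^2=\frac1m\log\frac{T(|\mathcal G|+1)}\delta\ge\frac1m .
\]
If $\eta\le1$, apply the inequality to $Y$ and to the rescaled losses of the members of $\mathcal G$. Except with probability $2\delta/T$, the empirical and true risks then differ by at most $C\CM^2\eta$ on the whole class, and so
\[
\mathcal R_t(\hat\phi_t)-\mathcal R_t(\phi_t^*)\le n^{-1-\frac3d}+C\CM^2\eta .
\]
If $\eta>1$, this holds anyway, because all risks are at most $C\CM^2$.

Finally, $\eta\le C(n\sqrt{\log m}+\sqrt{\log(1/\delta)})/\sqrt m$, and this bound decreases in $m$. At the threshold for $m$ in \eqref{eq:sizes},
\[
\frac{\CM^2}{\sqrt m}=\frac{n^{-2-3/d}}{T^3\log n},\qquad\sqrt{\log m}\le CT^3\log n .
\]
Hence $\CM^2\eta\le C\Delta_n$. A union bound over $t$ completes the proof.\qed

\end{document}
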